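\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\opt}{^{\mathrm{opt}}}

\title{Exact Convergence Conditions for Cascaded Mirror Descent:
Quadratic Constraints and the Rotation Angle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mirror descent (MD) flow is driven by a composition of two gradient maps, and it converges however ill-conditioned they are. We ask what happens when $n$ gradient maps of strongly convex smooth functions are composed. We show that convergence holds for all functions with condition numbers $\kappa_1,\dots,\kappa_n$ if and only if an explicit angle $\Phi$ is less than $\pi/2$. For three maps this reads $\sum_i\big(\frac{\kappa_i-1}{\kappa_i+1}\big)^2<2$. For any number of maps it holds when $\prod_i\kappa_i\le e^{\pi\sqrt3}\approx 230.8$, and this constant is best possible. The proof shows that the composition is itself a gradient up to a relative error $\sin\Phi$. This gives convergence rate bounds in continuous and discrete time, and the exact tolerance to relative gradient errors, including that of the ordinary MD method.
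\end{abstract}

\section{Introduction}
The mirror descent (MD) method \cite{NY,BT} minimizes a convex function $f$ in the geometry of a distance generating function $\phi$. In the dual variable its flow is $\dot z=-(\nabla f\circ\nabla\bar\phi)(z)$, where $\bar\phi$ is the convex conjugate of $\phi$. Each factor is monotone, but their composition need not be.

Integral quadratic constraints (IQCs) \cite{MR,LRP} and related matrix inequalities \cite{SFS} give a systematic way to study such dynamics. Li, Laib and Lestas \cite{LLL} treated the two gradient maps as separate nonlinearities of a Lur'e system. In their example with equally conditioned factors, the sector IQC stops certifying convergence when the product of the condition numbers reaches $34$. Adding the Popov IQC, which they relate to the Bregman divergence, removes this restriction. The exact continuous-time rate was later found in \cite{LLHL}.

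The reformulation in \cite{LLL} makes sense for any number of gradient maps, and longer compositions occur naturally. A third map appears when the gradient is passed through a nonlinear preconditioner \cite{MPTD}. More appear when it is evaluated after several inner gradient steps, as in first-order meta-learning \cite{FAL}. We therefore ask: \emph{for which condition numbers does a cascade of $n$ gradient maps always converge?}

Some restriction is needed, since products of positive definite matrices can be rotations \cite{Bal,AG}. The closest results that we know of are sufficient conditions for cyclic feedback systems, which bound each factor separately. They include the secant criterion \cite{AS}, scaled relative graphs \cite{CFS}, and the small angle and cyclic small phase theorems \cite{CZK,CCZCQ}. In our setting, adding the angles of the factors gives
\begin{equation}\label{eq:anglesum}
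\sum_{i=1}^n\theta_i<\frac\pi2,\qquad
\theta_i:=\arccos\frac{2\sqrt{\kappa_i}}{1+\kappa_i}.
\end{equation}
This is conservative already for $n=2$. Nor is it clear that testing linear cascades suffices, since the Aizerman and Kalman conjectures are false in general \cite{Bar}.

This paper makes three contributions.
\begin{enumerate}
\item We give a necessary and sufficient condition, $\Phi<\pi/2$, for every $n$ and all condition numbers, in both continuous and discrete time. It shows that all nonlinear cascades in the class converge as soon as the linear ones do.
\item We construct a Lyapunov function whose gradient equals the cascade up to a relative error $\sin\Phi$, and prove that this constant is optimal.
\item We show that the exact tolerance to relative errors is $\cos\Phi$. To our knowledge this is new even for $n=2$.
\end{enumerate}
These thresholds are exact. The accompanying rate bounds are explicit, but they are not tight in general.

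Section~\ref{sec:pre} collects the quadratic constraints and states the problem. Sections~\ref{sec:ct} and~\ref{sec:dt} treat continuous and discrete time. Section~\ref{sec:ex} gives examples, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}
\subsection{Notation}
The norm $\|\cdot\|$ is Euclidean. For $0<\mu\le L$, the class $S(\mu,L)$ consists of the $\mu$-strongly convex functions on $\R^d$ with $L$-Lipschitz gradient. The Bregman divergence of $f$ is $D_f(y,x)=f(y)-f(x)-\nabla f(x)^T(y-x)$. The rotation of $\R^2$ by the angle $\theta$ is $Q(\theta)$. We assume $d\ge2$ throughout, since on the line every cascade is an increasing function.

\subsection{Quadratic constraints}
The first constraint is the standard sector condition.

\begin{lemma}[\cite{LRP}]\label{lem:sector}
Let $f\in S(\mu,L)$, $p=x-y$ and $r=\nabla f(x)-\nabla f(y)$. Then
$(L+\mu)p^Tr\ge\mu L\|p\|^2+\|r\|^2$.
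\end{lemma}

The second is a discrete Wirtinger inequality with boundary terms; see \cite{FTT,Izm} for inequalities of this type. For $0<\sigma<\pi$, define
\[
W_\sigma(p,r)=\frac{\cos\sigma\,(\|p\|^2+\|r\|^2)-2p^Tr}{\sin\sigma}.
\]

\begin{lemma}\label{lem:wirt}
Let $\sigma_i>0$ and $\Sigma=\sum_{i=1}^n\sigma_i<\pi$. For all $w_0,\dots,w_n\in\R^d$,
\[
\sum_{i=1}^nW_{\sigma_i}(w_{i-1},w_i)\ge W_\Sigma(w_0,w_n).
\]
\end{lemma}
\begin{proof}
Comparing coefficients gives
\begin{multline*}
W_\sigma(p,w)+W_{\sigma'}(w,r)-W_{\sigma+\sigma'}(p,r)\\
=\frac{\|\sin(\sigma+\sigma')\,w-\sin\sigma'\,p-\sin\sigma\,r\|^2}
{\sin\sigma\,\sin\sigma'\,\sin(\sigma+\sigma')}.
\end{multline*}
This is nonnegative when $\sigma+\sigma'<\pi$. The claim follows by induction on $n$.
\end{proof}

\subsection{Cascaded mirror descent algorithm}
Fix $n\ge2$ and constants $0<\mu_i<L_i$. Write
\[
\kappa_i=\frac{L_i}{\mu_i},\quad \mu=\prod_{i=1}^n\mu_i,\quad
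L=\prod_{i=1}^nL_i,\quad \kappa=\frac L\mu .
\]
For $f_i\in S(\mu_i,L_i)$, the \emph{cascade} is
\[
T=\nabla f_n\circ\dots\circ\nabla f_1 .
\]
It is a bijection of $\R^d$ with
\begin{equation}\label{eq:bilip}
\mu\|z-z'\|\le\|T(z)-T(z')\|\le L\|z-z'\|,
\end{equation}
so it has a unique zero $z\opt$. We study
\begin{align}
\dot z&=-g, & \|g-T(z)\|&\le\epsilon\|T(z)\|,\label{eq:ct}\\
z_{k+1}&=z_k-\eta g_k, & \|g_k-T(z_k)\|&\le\epsilon\|T(z_k)\|,\label{eq:dt}
\end{align}
where $0\le\epsilon<1$ bounds the relative error. The exact algorithms correspond to $\epsilon=0$. A trajectory of \eqref{eq:ct} is a locally Lipschitz curve that satisfies it for almost every $t$.

The MD method is the case $n=2$, $f_1=\bar\phi$, $f_2=f$. If we append a preconditioner $\nabla f_3$ with $\nabla f_3(0)=0$, then $\nabla\bar\phi(z\opt)$ is still the minimizer of $f$. An inner step $x\mapsto x-\alpha\nabla\ell(x)$ is also an admissible factor when $\ell$ is smooth and $\alpha$ is small, because it is the gradient of $\frac12\|x\|^2-\alpha\ell(x)$.

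\section{Continuous-time cascaded mirror descent}\label{sec:ct}
We first normalize the cascade and define the angle $\Phi$. We then construct a Lyapunov function and a matching family of quadratic examples.

\subsection{The cascade in normalized form}
Let $y_0\opt=z\opt$ and $y_i\opt=\nabla f_i(y_{i-1}\opt)$. Put $a_i=\frac12\log\kappa_i$, $M_0=1$, $M_i=M_{i-1}\sqrt{\mu_iL_i}$, and
\[
h_i(v)=\frac{D_{f_i}(y_{i-1}\opt+M_{i-1}v,\;y_{i-1}\opt)}{M_{i-1}M_i}.
\]
Then $h_i\in S(e^{-a_i},e^{a_i})$, $h_i(0)=0$ and $\nabla h_i(0)=0$. The error variables
\[
v_0=z-z\opt,\qquad v_i=\nabla h_i(v_{i-1})
\]
satisfy $T(z)=\sqrt{\mu L}\,v_n$. Define
\begin{equation}\label{eq:q}
q_i(p,r)=2\cosh a_i\;p^Tr-\|p\|^2-\|r\|^2 .
\end{equation}
Along any locally Lipschitz curve $z(t)$, all $v_i$ are locally Lipschitz. For almost every $t$,
\begin{gather}
q_i(v_{i-1},v_i)\ge0,\qquad q_i(\dot v_{i-1},\dot v_i)\ge0,\label{eq:sector}\\
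\tfrac{d}{dt}h_i(v_{i-1})=v_i^T\dot v_{i-1}.\label{eq:popov}
\end{gather}
The first inequality is Lemma~\ref{lem:sector}, and the second is Lemma~\ref{lem:sector} applied to difference quotients. The first inequality and \eqref{eq:popov} are the sector and Popov constraints used in \cite{LLL}. The use of a sector condition on derivatives goes back to Yakubovich \cite{Yak}.

\subsection{The rotation angle}
For $R\ge\max_ia_i$, let
\[
\delta_i=\arcsin\frac{\sinh a_i}{\sinh R},\qquad
\sigma_i=\arcsin\frac{\tanh a_i}{\tanh R}.
\]
As $R$ increases, $\sum_i\delta_i$ decreases strictly from a value above $\pi/2$ to $0$. From now on, $R$ is the unique number for which $\sum_i\delta_i=\pi/2$. The \emph{rotation angle} is
\begin{equation}\label{eq:Phi}
\Phi=\sum_{i=1}^n\sigma_i-\frac\pi2 .
\end{equation}
We have $\delta_i,\sigma_i\in(0,\pi/2)$, and the definitions give
\begin{equation}\label{eq:trig}
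\begin{aligned}
\cos\delta_i&=\cosh a_i\cos\sigma_i,\\
\cosh R\,\sin\delta_i&=\cosh a_i\sin\sigma_i .
\end{aligned}
\end{equation}
In particular $\sigma_i>\delta_i$, so $\Phi>0$.

\begin{lemma}\label{lem:var}
The rotation angle satisfies
\begin{equation}\label{eq:var}
\Phi+\frac\pi2=\min_{x_i\ge0,\ \sum_ix_i=\pi/2}\
\sum_{i=1}^n\arccos\frac{\cos x_i}{\cosh a_i}.
\end{equation}
Hence $\Phi$ is continuous and symmetric in $(a_1,\dots,a_n)$, increases with each $a_i$, and tends to $0$ as all $a_i\to0$.
\end{lemma}
\begin{proof}
The $i$-th summand has derivative
$\sin x_i\,(\sinh^2a_i+\sin^2x_i)^{-1/2}$.
This is increasing on $[0,\pi/2]$, so the objective is convex. At $x_i=\delta_i$ the derivative equals $1/\cosh R$ for every $i$, so this point is a minimizer. By \eqref{eq:trig}, the minimum is $\sum_i\sigma_i$.
\end{proof}

\begin{remark}
In the hyperbolic plane, a right triangle with hypotenuse $R$ and one leg $a_i$ has acute angles $\delta_i$ and $\pi/2-\sigma_i$, and thus area $\sigma_i-\delta_i$. So $4\Phi$ is the area of the centrally symmetric $2n$-gon inscribed in a circle whose side lengths are the numbers $\log\kappa_i$, each taken twice.
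\end{remark}

\subsection{A Lyapunov function via quadratic constraints}
Let $s_i=\sin(\delta_1+\dots+\delta_i)$ and $c_i=\cos(\delta_1+\dots+\delta_i)$. These numbers are nonnegative, with $s_0=c_n=0$ and $c_0=s_n=1$. Define
\begin{multline}\label{eq:V}
V(z)=\sum_{i=1}^n2\cosh a_i\,h_i(v_{i-1})-\sum_{i=1}^{n-1}\|v_i\|^2\\
+\sum_{i=1}^n\frac{s_{i-1}c_i}{\sin\delta_i}\,q_i(v_{i-1},v_i)
\end{multline}
and
\[
U(z)=\frac{\sqrt{\mu L}\,\cos\Phi}{2\cosh R}\,V(z).
\]
The function $U$ is locally Lipschitz and $U(z\opt)=0$. For the MD method the last sum in \eqref{eq:V} vanishes. In that case $U$ combines the Bregman divergence, the objective gap, and a negative multiple of the squared primal error.

The next theorem says that $T$ is the gradient of $U$ up to a relative error $\sin\Phi$.

\begin{theorem}\label{thm:pot}
Suppose $\Phi<\pi/2$ and let $\beta=\sin\Phi$. Along every locally Lipschitz curve $z(t)$, for almost every $t$,
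\begin{equation}\label{eq:pot}
\Big|\frac{d}{dt}U(z)-T(z)^T\dot z\Big|\le\beta\,\|T(z)\|\,\|\dot z\|.
\end{equation}
Moreover, for all $z$,
\begin{equation}\label{eq:bounds}
\frac{(1-\beta)^2}{2(1+\beta)L}\|T(z)\|^2\le U(z)\le\frac{1+\beta}{2\mu}\|T(z)\|^2 .
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: proof of \eqref{eq:pot}.} Fix a time at which all $v_i$ are differentiable, and let $\lambda\in\R$. We apply Lemma~\ref{lem:wirt} to
\[
w_i=s_iv_i+\lambda c_i\dot v_i,
\]
which joins $w_0=\lambda\dot z$ to $w_n=v_n$. Put $E_i=\cosh R\;W_{\sigma_i}(w_{i-1},w_i)$. By \eqref{eq:trig},
\[
E_i=\cot\delta_i\,(\|w_{i-1}\|^2+\|w_i\|^2)
-\frac{2\cosh a_i}{\sin\delta_i}\,w_{i-1}^Tw_i .
\]
Write $E_i=E_{i,0}+\lambda E_{i,1}+\lambda^2E_{i,2}$. We will use the addition formulas
\begin{equation}\label{eq:add}
\begin{aligned}
s_i\cos\delta_i-s_{i-1}&=c_i\sin\delta_i,\\
s_{i-1}\cos\delta_i-s_i&=-c_{i-1}\sin\delta_i,\\
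c_i\cos\delta_i-c_{i-1}&=-s_i\sin\delta_i,\\
c_{i-1}\cos\delta_i-c_i&=s_{i-1}\sin\delta_i .
\end{aligned}
\end{equation}
Eliminating the inner products by \eqref{eq:q} and applying \eqref{eq:add}, we get
\begin{align*}
E_{i,0}&=s_ic_i\|v_i\|^2-s_{i-1}c_{i-1}\|v_{i-1}\|^2\\
&\qquad-\frac{s_{i-1}s_i}{\sin\delta_i}\,q_i(v_{i-1},v_i),\\
E_{i,2}&=s_{i-1}c_{i-1}\|\dot v_{i-1}\|^2-s_ic_i\|\dot v_i\|^2\\
&\qquad-\frac{c_{i-1}c_i}{\sin\delta_i}\,q_i(\dot v_{i-1},\dot v_i).
\end{align*}
The squared norms telescope, and $s_0c_0=s_nc_n=0$. Thus \eqref{eq:sector} gives $\sum_iE_{i,0}\le0$ and $\sum_iE_{i,2}\le0$.

The coefficient of $\lambda$ in $w_{i-1}^Tw_i$ is
\begin{multline*}
s_ic_{i-1}\,v_i^T\dot v_{i-1}+s_{i-1}c_i\,v_{i-1}^T\dot v_i\\
=\frac{d}{dt}\big[\sin\delta_i\,h_i(v_{i-1})+s_{i-1}c_i\,v_{i-1}^Tv_i\big],
\end{multline*}
by \eqref{eq:popov} and $s_ic_{i-1}-s_{i-1}c_i=\sin\delta_i$. The coefficient of $\lambda$ in $\|w_i\|^2$ is $\frac{d}{dt}s_ic_i\|v_i\|^2$. Using \eqref{eq:q} and the first and last formulas in \eqref{eq:add},
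\begin{multline*}
E_{i,1}=\frac{d}{dt}\Big[s_{i-1}^2\|v_{i-1}\|^2+c_i^2\|v_i\|^2\\
-2\cosh a_i\,h_i(v_{i-1})-\frac{s_{i-1}c_i}{\sin\delta_i}\,q_i(v_{i-1},v_i)\Big].
\end{multline*}
Hence $\sum_iE_{i,1}=-\dot V$, and therefore $\sum_iE_i\le-\lambda\dot V$.

On the other hand, $\sum_i\sigma_i=\Phi+\pi/2<\pi$, so Lemma~\ref{lem:wirt} gives
\[
\sum_iE_i\ge-\frac{\cosh R}{\cos\Phi}
\Big[\beta(\lambda^2\|\dot z\|^2+\|v_n\|^2)+2\lambda v_n^T\dot z\Big].
\]
Combining the two estimates, for every real $\lambda$,
\[
2\lambda\Big(\frac{\dot U}{\sqrt{\mu L}}-v_n^T\dot z\Big)
\le\beta\big(\lambda^2\|\dot z\|^2+\|v_n\|^2\big).
\]
The discriminant condition for this inequality in $\lambda$ is \eqref{eq:pot}.

\emph{Step 2: the upper bound.} The curve $t\mapsto T^{-1}(t\,T(z))$, $0\le t\le1$, joins $z\opt$ to $z$. By \eqref{eq:bilip} its speed is at most $\|T(z)\|/\mu$. Along it, \eqref{eq:pot} gives $\dot U\le(1+\beta)\,t\,\|T(z)\|^2/\mu$. Integrating proves the upper bound.

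\emph{Step 3: the lower bound.} Integrate \eqref{eq:pot} along $z-tg$, $0\le t\le\eta$, and use $\|T(z-tg)-T(z)\|\le Lt\|g\|$. For all $z$, $g$ and $\eta\ge0$ this gives
\begin{multline}\label{eq:descent}
U(z-\eta g)\le U(z)-\eta\big(T(z)^Tg-\beta\|T(z)\|\|g\|\big)\\
+\tfrac12(1+\beta)L\eta^2\|g\|^2 .
\end{multline}
If $U\ge0$ everywhere, the lower bound follows on taking $g=T(z)$ and $\eta=\frac{1-\beta}{(1+\beta)L}$.

It remains to prove $U\ge0$. We use a homotopy, as in \cite{MR}. For $0\le\tau\le1$, let
\[
h_i^\tau=\tau h_i+\tfrac{1-\tau}{2}\|\cdot\|^2\in S(e^{-a_i},e^{a_i}).
\]
Define $v_i^\tau$, $T^\tau$ and $U^\tau$ from these functions, keeping all coefficients fixed. Everything proved so far applies to each $U^\tau$. So there is $b>0$, independent of $\tau$, such that $U^\tau\ge0$ everywhere implies $U^\tau\ge b\|v_0\|^2$.

By induction on $i$, we have $\|v_i^\tau\|\le\sqrt\kappa\|v_0\|$ and $\|v_i^\tau-v_i^{\tau'}\|\le C_1|\tau-\tau'|\|v_0\|$ for a constant $C_1$. Since $h_i^\tau(0)=0$ and $\|\nabla h_i^\tau(v)\|\le e^{a_i}\|v\|$, there is a constant $C_2>0$ with
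\[
|U^\tau-U^{\tau'}|\le C_2|\tau-\tau'|\,\|v_0\|^2 .
\]
Thus nonnegativity passes from $U^\tau$ to $U^{\tau'}$ whenever $|\tau-\tau'|\le b/C_2$.

At $\tau=0$ all $v_i^\tau$ equal $v_0$, so $U^0=b_0\|v_0\|^2$ for a constant $b_0$. Applying \eqref{eq:pot} along a ray from $z\opt$ gives $2b_0\ge(1-\beta)\sqrt{\mu L}>0$. After finitely many steps we obtain $U=U^1\ge0$.
\end{proof}

\subsection{Worst-case quadratic functions}
The same angles produce the extremal examples. The construction uses the fact that symmetric matrices can compose to a rotation \cite{Bal,AG}.

\begin{lemma}\label{lem:quad}
Let $0<\varphi\le\Phi$. There are quadratic forms $f_i\in S(\mu_i,L_i)$ and a number $r>0$ such that, on the plane of the first two coordinates,
\begin{equation}\label{eq:quad}
T(z)=-\sqrt{\mu L}\;Q\big(\tfrac\pi2-\varphi\big)Nz,\quad
N=\begin{bmatrix}0&-e^{r}\\e^{-r}&0\end{bmatrix}.
\end{equation}
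If $\varphi=\Phi$, one can take $r=R$.
\end{lemma}
\begin{proof}
First let $\varphi=\Phi$ and $r=R$. With $X=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$, we have $N=\cosh R\;Q(\pi/2)-\sinh R\;X$ and $N^2=-I$. By \eqref{eq:trig},
\[
e^{\delta_iN}=\cos\delta_i\,I+\sin\delta_i\,N
=\cosh a_i\,Q(\sigma_i)-\sinh a_i\,X .
\]
Let $\Sigma_i=\sigma_1+\dots+\sigma_i$, $\Sigma_0=0$, and
\begin{align*}
A_i&=Q(-\Sigma_i)\,e^{\delta_iN}\,Q(\Sigma_{i-1})\\
&=\cosh a_i\,I-\sinh a_i\,Q(-\Sigma_i)XQ(\Sigma_{i-1}).
\end{align*}
The matrix $Q(-\Sigma_i)XQ(\Sigma_{i-1})$ is orthogonal with determinant $-1$, so it is a reflection. Hence $A_i$ is symmetric with eigenvalues $e^{\pm a_i}$. The product telescopes:
\[
A_n\cdots A_1=Q(-\Sigma_n)\,e^{\pi N/2}=-Q\big(\tfrac\pi2-\Phi\big)N .
\]
Let $f_i$ be the quadratic form with Hessian $\sqrt{\mu_iL_i}\,\mathrm{diag}(A_i,I_{d-2})$.

If $\varphi<\Phi$, Lemma~\ref{lem:var} gives $\alpha\in(0,1)$ such that $(\alpha a_1,\dots,\alpha a_n)$ has rotation angle $\varphi$. Apply the construction to these numbers. The resulting functions still lie in $S(\mu_i,L_i)$.
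\end{proof}

\begin{remark}
The constant $\sin\Phi$ in \eqref{eq:pot} cannot be lowered by any other choice of a locally Lipschitz $U$. Take \eqref{eq:quad} with $\varphi=\Phi$ and a closed curve $z(t)=e^{tN}z(0)\ne0$. On it $T(z)^T\dot z=-\sin\Phi\,\|T(z)\|\|\dot z\|$, whereas $\dot U$ integrates to zero over a period.
\end{remark}

\subsection{Convergence analysis}
We can now answer the question posed in the introduction.

\begin{theorem}\label{thm:ct}
All trajectories of \eqref{eq:ct} converge to $z\opt$, for all $f_i\in S(\mu_i,L_i)$, if and only if
\begin{equation}\label{eq:cond}
\Phi+\arcsin\epsilon<\frac\pi2 .
\end{equation}
If \eqref{eq:cond} holds, then
\[
\|T(z(t))\|\le K e^{-\gamma\mu t}\,\|T(z(0))\|,
\]
where $\beta=\sin\Phi$ and
\[
K=\frac{1+\beta}{1-\beta}\sqrt\kappa,\qquad
\gamma=\frac{(1-\epsilon)(\sqrt{1-\epsilon^2}-\beta)}{1+\beta}>0 .
\]
If \eqref{eq:cond} fails, there are quadratic $f_i\in S(\mu_i,L_i)$ for which \eqref{eq:ct} has a nonconstant periodic trajectory.
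\end{theorem}
\begin{proof}
Suppose \eqref{eq:cond} holds. Then $\Phi<\pi/2$ and $\sqrt{1-\epsilon^2}>\beta$. Write $T$ for $T(z)$. The error bound implies $\|g\|\ge(1-\epsilon)\|T\|$ and
\[
2T^Tg\ge(1-\epsilon^2)\|T\|^2+\|g\|^2\ge2\sqrt{1-\epsilon^2}\,\|T\|\|g\|.
\]
Therefore
\begin{equation}\label{eq:margin}
T^Tg-\beta\|T\|\|g\|\ge(1+\beta)\gamma\|T\|^2 .
\end{equation}
Theorem~\ref{thm:pot} now gives
\[
\dot U\le-(1+\beta)\gamma\|T\|^2\le-2\gamma\mu U .
\]
The stated estimate follows from \eqref{eq:bounds}, and convergence of $z$ follows from \eqref{eq:bilip}.

Suppose \eqref{eq:cond} fails. Then $\varphi=\min\{\Phi,\pi/2\}$ satisfies $\cos\varphi\le\epsilon$. Take the cascade \eqref{eq:quad} and, on its plane, let
\begin{equation}\label{eq:badg}
g=-\sqrt{\mu L}\,\sin\varphi\;Nz .
\end{equation}
This is the orthogonal projection of $T(z)$ onto the line spanned by $Nz$, and $\|g-T(z)\|=\cos\varphi\,\|T(z)\|$. So $g$ is admissible. Since $N^2=-I$, every nonzero solution of $\dot z=-g$ in the plane is periodic and nonconstant.
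\end{proof}

For $\epsilon=0$, Theorem~\ref{thm:ct} shows that the class of cascades has the property conjectured by Aizerman and Kalman: if its linear members are asymptotically stable, then all its members are globally exponentially stable. The condition depends neither on the dimension nor on the order of the factors. It has a closed form in several cases.

\begin{corollary}\label{cor:explicit}
\leavevmode
\begin{enumerate}
\item[(a)] For $n=2$, we always have $\Phi<\pi/2$, and
\[
\sin\Phi=\frac{\kappa_1-1}{\kappa_1+1}\cdot\frac{\kappa_2-1}{\kappa_2+1}.
\]
\item[(b)] For $n=3$, $\Phi<\pi/2$ if and only if
\[
\sum_{i=1}^3\Big(\frac{\kappa_i-1}{\kappa_i+1}\Big)^2<2 .
\]
\item[(c)] If $\kappa_1=\dots=\kappa_n$, then $\Phi<\pi/2$ if and only if
\[
\frac{2\sqrt{\kappa_1}}{1+\kappa_1}>\frac{\cos(\pi/n)}{\cos(\pi/(2n))}.
\]
\item[(d)] For every $n$,
\[
\Phi<\tfrac12\Big(\sqrt{\pi^2+\log^2\kappa}-\pi\Big).
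\]
In particular, $\kappa\le e^{\pi\sqrt3}$ implies $\Phi<\pi/2$. For any $\kappa>e^{\pi\sqrt3}$, the choice $\kappa_i=\kappa^{1/n}$ gives $\Phi>\pi/2$ when $n$ is large.
\end{enumerate}
\end{corollary}
\begin{proof}
Write $t_i=\tanh a_i=\frac{\kappa_i-1}{\kappa_i+1}$, and note that $1/\cosh a_i=\cos\theta_i$, with $\theta_i$ as in \eqref{eq:anglesum}.

(a) Both $\sigma_i$ are below $\pi/2$, so $\Phi<\pi/2$. Since $\delta_1+\delta_2=\pi/2$, we have $\cos\delta_1\cos\delta_2=\sin\delta_1\sin\delta_2$. Then \eqref{eq:trig} gives
\[
\sin\Phi=-\cos(\sigma_1+\sigma_2)
=\frac{t_1t_2}{\tanh^2R}-\frac{t_1t_2}{\sinh^2R}=t_1t_2 .
\]

(b) Apply Theorem~\ref{thm:ct} with $d=2$ and $\epsilon=0$. A product of admissible Hessians has positive determinant. So $\Phi<\pi/2$ if and only if every such product has positive trace. The admissible Hessians are $\frac{L_i+\mu_i}{2}(I+X_i)$, where $X_i$ is symmetric and traceless, and its first row $u_i^T$ satisfies $\|u_i\|\le t_i$. We have $\operatorname{tr}X_iX_j=2u_i^Tu_j$ and $\operatorname{tr}X_3X_2X_1=0$. Hence
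\begin{multline}\label{eq:trace}
\operatorname{tr}\big[(I+X_3)(I+X_2)(I+X_1)\big]\\
=2+\|u_1+u_2+u_3\|^2-\sum_i\|u_i\|^2 .
\end{multline}
This is positive if $\sum_it_i^2<2$. If $\sum_it_i^2\ge2$, then $t_j+t_k>t_j^2+t_k^2>1>t_i$ for distinct $i,j,k$. So there are vectors with $\|u_i\|=t_i$ and zero sum, and for them \eqref{eq:trace} is not positive.

(c) Here $\delta_i=\pi/(2n)$, and $\Phi<\pi/2$ means $\sigma_i<\pi/n$. Now use \eqref{eq:trig}.

(d) The function $y\mapsto\cos\sqrt y$ is convex on $[0,\pi^2]$. For $\theta,x\in[0,\pi/2]$ it follows that
\[
\cos\theta\cos x=\frac{\cos(\theta+x)+\cos(\theta-x)}{2}\ge\cos\sqrt{\theta^2+x^2}.
\]
Also $\theta_i=\int_0^{a_i}da/\cosh a<a_i$. So the $i$-th summand in \eqref{eq:var} is less than $(a_i^2+x_i^2)^{1/2}$. Choosing $x_i=\pi a_i/\log\kappa$ proves the bound. For $\kappa_i=\kappa^{1/n}$, Taylor expansion gives
\[
\Phi+\frac\pi2=n\arccos\frac{\cos\frac{\pi}{2n}}{\cosh\frac{\log\kappa}{2n}}
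\longrightarrow\tfrac12\sqrt{\pi^2+\log^2\kappa}
\]
as $n\to\infty$, which proves the last claim.
\end{proof}

\begin{remark}\label{rem:bregman}
A single Bregman divergence gives a weaker condition. Let $\epsilon=0$ and fix $m$. By \eqref{eq:sector}, the $i$-th factor turns both $v_{i-1}$ and $\dot v_{i-1}$ by at most $\theta_i$. Since $-\dot v_0$ is a positive multiple of $v_n$, the angle between $v_m$ and $-\dot v_{m-1}$ is at most $\sum_{i\ne m}\theta_i$. By \eqref{eq:popov}, $h_m(v_{m-1})$ decreases if
\begin{equation}\label{eq:breg}
\sum_{i\ne m}\theta_i<\frac\pi2 .
\end{equation}
For $n=2$ this always holds. In general, it is the bound on $\Phi$ obtained from the vertex $x_m=\pi/2$ in \eqref{eq:var}, whereas the minimizer is interior.
\end{remark}

\begin{remark}
The rate $\gamma\mu$ is not tight: for $n=2$ and $\epsilon=0$ the exact rate is $\mu$ \cite{LLHL}. The function $U$ does give the correct order near the threshold. Let $\epsilon=0$ and $\bar\rho=\sqrt{\mu L}\cosh R\cos\Phi$. For $\varphi=\Phi$, the linear map \eqref{eq:quad} has trace $2\bar\rho$, so the worst-case rate is at most $\bar\rho$. By \eqref{eq:V}, $V\le C\|v_n\|^2$, with $C$ locally bounded in $(\kappa_1,\dots,\kappa_n)$. Hence
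\[
\dot U\le-(1-\beta)\|T\|^2\le-\tfrac12\cos^2\Phi\,\|T\|^2\le-(\bar\rho/C)\,U,
\]
and the worst-case rate is at least $\bar\rho/(2C)$. It therefore vanishes linearly in $\pi/2-\Phi$ at each point of the threshold.
\end{remark}

\section{Discrete-time cascaded mirror descent}\label{sec:dt}
Inequality \eqref{eq:pot} holds along arbitrary curves, including the segment between two iterates. The same Lyapunov function therefore applies to \eqref{eq:dt}.

\subsection{Convergence rate}
\begin{theorem}\label{thm:dt}
Suppose \eqref{eq:cond} holds, and let $K$ and $\gamma$ be as in Theorem~\ref{thm:ct}. If $0<\eta<\frac{2\gamma}{(1+\epsilon)^2L}$, then the iterates of \eqref{eq:dt} satisfy $\|T(z_k)\|\le K\rho^k\|T(z_0)\|$, where
\[
\rho^2=1-\eta\mu\big(2\gamma-\eta L(1+\epsilon)^2\big)<1 .
\]
If \eqref{eq:cond} fails, there are quadratic $f_i\in S(\mu_i,L_i)$, an admissible rule for $g_k$, and an initial point for which no sequence of stepsizes makes the iterates converge to $z\opt$.
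\end{theorem}
\begin{proof}
Insert \eqref{eq:margin} and $\|g_k\|\le(1+\epsilon)\|T(z_k)\|$ into \eqref{eq:descent}. This gives
\begin{multline*}
U(z_{k+1})\le U(z_k)\\
-\tfrac12(1+\beta)\,\eta\big(2\gamma-\eta L(1+\epsilon)^2\big)\|T(z_k)\|^2 .
\end{multline*}
By \eqref{eq:bounds}, $U(z_{k+1})\le\rho^2U(z_k)$, and the estimate follows.

If \eqref{eq:cond} fails, take the cascade and the rule \eqref{eq:badg} from the proof of Theorem~\ref{thm:ct}, and start from $z_0\ne0$ in the plane. With stepsizes $\eta_k$, the function $H(z)=z^T\mathrm{diag}(e^{-r},e^r)\,z$ satisfies
\[
H(z_{k+1})=(1+\eta_k^2\,\mu L\sin^2\varphi)\,H(z_k)\ge H(z_k).
\]
So $z_k$ does not tend to $z\opt=0$.
\end{proof}

\subsection{Stepsize selection}
The bound in Theorem~\ref{thm:dt} is smallest at $\eta=\frac{\gamma}{(1+\epsilon)^2L}$. For the exact algorithm this choice gives
\[
\eta=\frac1L\cdot\frac{1-\sin\Phi}{1+\sin\Phi},\qquad
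\rho^2=1-\frac1\kappa\Big(\frac{1-\sin\Phi}{1+\sin\Phi}\Big)^2 .
\]
If $\Phi$ stays bounded away from $\pi/2$, then $O(\kappa)$ iterations reduce $U$ by a constant factor, whatever the length of the cascade.

\section{Numerical Examples}\label{sec:ex}
The values below are evaluations of the formulas proved above.

\subsection{Equally conditioned factors}
Let $\kappa_i=\kappa^{1/n}$ and $\epsilon=0$. Table~\ref{tab} lists the supremum of the values of $\kappa$ that each condition allows. The first entry is $17+12\sqrt2$, which agrees with the value $34$ observed for the sector IQC in \cite{LLL}. As $n$ grows, both sufficient conditions tend to $e^\pi$, while the exact threshold tends to $e^{\pi\sqrt3}$.

\begin{table}[h]
\centering
\caption{Thresholds for the composite condition number $\kappa$}
\label{tab}
\begin{tabular}{c|ccc}
$n$ & Angle sum \eqref{eq:anglesum} & Bregman \eqref{eq:breg} & Exact \eqref{eq:cond}\\\hline
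$2$ & $33.97$ & $\infty$ & $\infty$\\
$3$ & $27$ & $198.0$ & $970.0$\\
$4$ & $25.17$ & $81$ & $452.3$\\
$5$ & $24.40$ & $56.37$ & $344.6$\\
$\to\infty$ & $23.14$ & $23.14$ & $230.8$
\end{tabular}
\end{table}

\subsection{MD with and without a preconditioner}
Let $f,\bar\phi\in S(1,9)$. By Corollary~\ref{cor:explicit}(a), $\sin\Phi=0.64$. The MD flow therefore tolerates relative gradient errors exactly when $\epsilon<\cos\Phi\approx0.768$. The angle argument of Remark~\ref{rem:bregman} gives only $\epsilon<\cos\theta_1=0.6$.

Now append a preconditioner with $f_3\in S(1,9)$. The sum in Corollary~\ref{cor:explicit}(b) is $1.92$, so the exact flow converges for all such functions in every dimension. The error tolerance drops to $0.08\sqrt{0.73}\approx0.068$.

If $9$ is replaced by $10$, convergence can fail. Take the quadratics with Hessians
\[
Q(i\pi/3)\,\mathrm{diag}(1,10)\,Q(-i\pi/3),\qquad i=1,2,3 .
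\]
Their product has determinant $1000$ and, by \eqref{eq:trace}, trace $-11/8$. Every nonzero trajectory spirals outward like $e^{11t/16}$, and the iteration diverges for every constant stepsize $\eta>0$.

\section{Conclusion}\label{sec:con}
We have determined exactly when a cascade of gradient maps is guaranteed to converge. One angle gives the stability threshold, the relative distance of the cascade from a gradient field, and the tolerance to relative errors. Quadratic functions in the plane are extremal for all three. The unconditional convergence of the MD flow is special to at most two factors. It remains open whether quadratic functions also determine the exact worst-case rate when $n\ge3$.

\end{document}
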